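\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\overset{d}{\rightarrow}}
\newcommand{\prob}{\overset{p}{\rightarrow}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{\textsc{Root-$n$ Estimation of Semiparametric Models with Measurement
Errors That Need Not Be Small}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
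We study moment condition models in which one variable carries a classical
measurement error of unknown distribution. Evdokimov and Zeleneev obtain a
$\sqrt n$-consistent, asymptotically normal estimator when the moment function
has $K$ derivatives and the standard deviation of the error is
$o(n^{-1/(2K+2)})$. We replace their derivatives by shifts and add a ridge
penalty. If the moment function is smoother than the error distribution, and
their identification condition holds at infinite order, our estimator is
$\sqrt n$-consistent and asymptotically normal even when the error does not
shrink. We verify all conditions in a nonpolynomial regression with a binary
instrument. For shrinking errors, the same construction reaches their rate
without differentiability and under weaker identification conditions, and it
reaches $o(1/\log n)$ when the expected moment function is analytic. Minimax
lower bounds match both rates.
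\end{abstract}

\section{Introduction}

Errors-In-Variables (EIV) are difficult to handle in nonlinear models, above all
when the error distribution is unknown and the available instrument is discrete.
This paper considers a parameter $\theta_0\in\Theta\subset\R^p$ defined by
\begin{equation}\label{eq:model}
\E[g(X_i^*,S_i,\theta)]=0\ \text{ iff }\ \theta=\theta_0 .
\end{equation}
The data are i.i.d.\ copies of $(X_i,S_i)$, $i\le n$, where
$X_i=X_i^*+\varepsilon_i$ is scalar. The distribution of $(X_i^*,S_i)$ is fixed,
and $\tau_n$ denotes the standard deviation of $\varepsilon_i$.

\begin{example*}[Mean and Quantile Regression]
Let $Y_i$ be an outcome and $Z_i$ an instrument. Nonlinear regression has
$g=(y-\rho(x,\theta))\varphi(x,z)$. Instrumental variable quantile regression
(IVQR) has $g=(\alpha-1\{y\le\theta_1+\theta_2x\})\varphi(z)$. Both come from
conditional restrictions, so $\varphi$ may have infinitely many components.
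\hfill$\blacksquare$
\end{example*}

Evdokimov and Zeleneev (2026, henceforth EZ) subtract from $g$ a linear
combination of its $x$-derivatives of orders $2,\dots,K$, and estimate the
coefficients together with $\theta_0$. Their main result (their Theorem~2) is that
this Measurement Error Robust Moments (MERM) estimator is $\sqrt n$-consistent
and asymptotically normal if
\begin{equation}\label{eq:EZ}
\tau_n=o\big(n^{-1/(2K+2)}\big).
\end{equation}
The theorem accepts any source of identification. Its limitations are that the
error must vanish polynomially fast and that $g$ must be differentiable, which
excludes IVQR.

We subtract from $g$ a weighted average of shifted moment functions, and estimate
the weights by GMM with a ridge penalty of order $1/n$. This gives three results.

First, the error need not shrink. Theorem~\ref{th:fixed} establishes
$\sqrt n$-normality and consistent standard errors along every sequence $\tau_n$
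in a fixed interval $[0,\bar\tau]$. It requires $g$ to be smoother than the error
distribution, and the identification condition of EZ to hold at infinite order.
The weights solve an ill-posed problem, yet we need no convergence rate for them
and no bound on the degree of ill-posedness. Proposition~\ref{pr:binary} verifies
every condition in a nonpolynomial regression with a binary instrument. There,
$\bar\tau$ can be arbitrarily large for errors such as the Laplace or the
centered gamma.

Second, if the error does shrink, $g$ need not be continuous.
Theorem~\ref{th:rough} gives the conclusion of EZ for $\theta_0$ under
\eqref{eq:EZ}, with strictly weaker hypotheses. Only the expectation of $g$ must
be smooth, and the nuisance parameters need not be identified. When that
expectation is analytic and the rank condition holds at infinite order,
\eqref{eq:EZ} is replaced by $\tau_n=o(1/\log n)$.

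Third, Theorem~\ref{th:lower} shows that neither of these two rates can be
improved, in the minimax sense. In particular, getting past \eqref{eq:EZ} requires
more identifying information than EZ assume.

That information is the price of Theorem~\ref{th:fixed}, which uses infinitely many
moments. As in EZ, the identification condition is a high-level one that must be
checked model by model. We make no claim of semiparametric efficiency.

\smallskip
\noindent\textbf{Related Literature}
With a known error distribution, exact corrections go back to Stefanski (1989).
Butucea and Taupin (2008) obtain the parametric rate when the weighted regression
function is smoother than the error density, and our Assumption~\ref{a:RS} is of
their type. Hong and Tamer (2003) treat general moment conditions with Laplace
errors. With an unknown distribution and errors of fixed size, the closest results
use a polynomial regression function (Hausman et al., 1991), repeated
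measurements (Schennach, 2004), a continuous instrument (Schennach, 2007; Hu and
Schennach, 2008), or a fully independent regression disturbance (Schennach and Hu,
2013). With a discrete instrument, Evdokimov and Zeleneev (2024) identify a
nonparametric regression up to $O(\tau^3)$ or $O(\tau^4)$. For quantile regression,
see Schennach (2008) and the small-variance analysis of Chesher (2017). We are not
aware of an earlier result that removes \eqref{eq:EZ}, or differentiability, in
the general model \eqref{eq:model} with an unknown error distribution and an
unspecified source of identification.

Several tools are borrowed. Estimating the correction jointly with $\theta_0$ is the
idea of EZ. Our true weights are deconvolution kernels (Stefanski and Carroll,
1990). Moments with values in a Hilbert space are used by Carrasco and Florens
(2000). Profiling our criterion gives a weighting of the kind found in Armstrong
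and Koles\'ar (2021) and Bonhomme and Weidner (2022), and our linearization follows
Pakes and Pollard (1989). That a parameter can be $\sqrt n$-estimable despite an
ill-posed nuisance is studied by Severini and Tripathi (2012) and Bennett et al.\
(2023). Our setting is simpler than theirs in one respect that we exploit: the
operator is itself a sample mean.

\smallskip
\noindent\textbf{Organization of the paper}
Section~\ref{s:frame} defines the estimator, treats errors of fixed size, and
discusses identification. Section~\ref{s:ext} covers non-differentiable moment
functions and the lower bounds. Regularity conditions and proofs are in the
appendices.

\section{Shift Correction Framework}\label{s:frame}

The function $g$ takes values in a real separable Hilbert space $\HH$. Spaces of
complex-valued functions are regarded as real spaces. Primes denote adjoints, so
$a'g$ is an inner product. We write $\phi_f(t)=\int e^{\ii tu}f(u)\,du$ for a
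function $f$, and $\phi_\xi$ for the characteristic function of a random
variable $\xi$. Like EZ, we maintain the following assumption.

\begin{assumption}{CME}\label{a:CME}
\emph{(Classical Measurement Error)} The error $\varepsilon_i$ has mean zero and is
independent of $(X_i^*,S_i)$.
\end{assumption}

\subsection{Special Case: Trigonometric Moments}

Suppose $g(x,s,\theta)=c(s,\theta)e^{\ii tx}$. The error multiplies the expectation
of $g$ by $\phi_\varepsilon(t)$, so the exact correction is to subtract
$\{1-1/\phi_\varepsilon(t)\}g$. MERM replaces the factor in braces by its Taylor
polynomial, which is why it needs a small error. Shifts can reproduce the factor
itself, because $\int g(x+u,s,\theta)\nu(u)\,du=\phi_\nu(t)g(x,s,\theta)$.
However, $1/\phi_\varepsilon$ is typically unbounded, so no integrable $\nu$ works
for all $t$ at once. We therefore shift a sharpened version of $g$.

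\subsection{General Case: Exact Correction}

Fix an integer $M\ge2$, which will bound the polynomial growth of $g$ in $x$. Let
$\varpi$ be the probability density proportional to $(1+u^2)^{-M-1}$, and let
\[
\Gamma\equiv\Big\{\gamma\in L^2(\varpi):\ \int\gamma(u)\varpi(u)\,du
=\int u\gamma(u)\varpi(u)\,du=0\Big\},
\]
with the norm of $L^2(\varpi)$. For a function $\tilde g$ and a step $b>0$, the
\emph{corrected moment function} is
\begin{equation}\label{eq:psi}
\begin{split}
\psi(x,s,\theta,\gamma)&\equiv g(x,s,\theta)-D(x,s,\theta)\gamma,\\
D(x,s,\theta)\gamma&\equiv\int\tilde g(x+bu,s,\theta)\gamma(u)\varpi(u)\,du .
\end{split}
\end{equation}
Throughout Section~\ref{s:frame} we take $b=1$ and choose $\tilde g$ as follows.

\begin{assumption}{RS}\label{a:RS}
\emph{(Relative Smoothness)}
\begin{enumerate}[(i)]
\item $g(x,s,\theta)=\int\tilde g(x+u,s,\theta)q(u)\,du$ for a known $\tilde g$
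and a known symmetric density $q$ that has all moments and whose transform
$\phi_q$ has no zeros.
\item $\varepsilon_i=\tau_n\xi_i$ with $\tau_n\in[0,\bar\tau]$. The unknown law of
$\xi_i$ is fixed, $\E\xi_i^2=1$, $\E|\xi_i|^{2M}<\infty$, and $\phi_\xi$ has no
zeros. Moreover, $\phi_q^{(j)}\Lambda\in L^2(\R)$ for $0\le j\le M+1$, where
\[
\Lambda(t)\equiv\max_{0\le j\le M+1}\ \sup_{|r|\le\bar\tau|t|}
\big|(1/\phi_\xi)^{(j)}(r)\big| .
\]
\end{enumerate}
\end{assumption}

There are two convenient choices of $\tilde g$. If $g$ has $2r$ continuous
$x$-derivatives of polynomial growth, take $\tilde g=(1-\partial_x^2)^rg$ and
$\phi_q(t)=(1+t^2)^{-r}$. The integrability condition then holds for every
$\bar\tau$ if the derivatives of $1/\phi_\xi$ of orders $0,\dots,M+1$ are
$O(|t|^\beta)$ with $0\le\beta<2r-1/2$.

If $g$ is entire in $x$, with
$\|g(x+\ii y,s,\theta)\|\le C(s)(1+|x|)^Me^{cy^2/2}$, we can use the device of
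Stefanski (1989):
\begin{equation}\label{eq:gauss}
q=N(0,\sigma_q^2),\quad c\sigma_q^2<1,\qquad
\tilde g(x,s,\theta)=\int g(x+\ii y,s,\theta)q(y)\,dy .
\end{equation}
Part (i) follows from the mean value property. The integrability condition now
holds for every $\beta$ and $\bar\tau$, and also for normal errors with
$\bar\tau<\sigma_q$. The probit function has growth of this kind.

\begin{lemma}\label{le:exact}
Let Assumptions \ref{a:CME}, \ref{a:RS} and \ref{a:smooth} hold. The equation
$\phi_{\gamma_\tau\varpi}(t)=\phi_q(t)\{1-1/\phi_\xi(\tau t)\}$ defines a
continuous map $\tau\mapsto\gamma_\tau$ from $[0,\bar\tau]$ to $\Gamma$, and for
all $\tau$ and $\theta$,
\[
\E[\psi(X_i^*+\tau\xi_i,S_i,\theta,\gamma_\tau)\mid X_i^*,S_i]
=g(X_i^*,S_i,\theta).
\]
\end{lemma}

\subsection{Shift-Corrected Moments (SCM) Estimator}

Bars denote sample averages over $(X_i,S_i)$. The SCM estimator
$(\hat\theta,\hat\gamma)$ minimizes
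\begin{equation}\label{eq:Q}
\hat Q(\theta,\gamma)\equiv n\|\overline\psi(\theta,\gamma)\|^2+\|\gamma\|^2
\end{equation}
over $\Theta\times\Gamma$, up to an additive $o_p(1)$. Minimizing over $\gamma$
leaves
\[
n\,\overline g(\theta)'\{I+n\overline D(\theta)\overline D(\theta)'\}^{-1}
\overline g(\theta),
\]
so the numerical search is over $\theta$ only.

To state the identification condition, let
\[
m(e,\theta)\equiv\E[g(X_i^*+e,S_i,\theta)],\qquad m(e)\equiv m(e,\theta_0),\qquad
G\equiv\nabla_\theta m(0,\theta_0).
\]
If $a'm(e)$ is linear in $e$, no centered error can bias the moment $a'g$. Let
$\NN_\infty$ be the orthogonal complement of the set of all such $a$, and let $P$
be the orthogonal projection onto $\NN_\infty^\perp$.

\begin{assumption}{ID}\label{a:ID}
\emph{(Identification)}
\begin{enumerate}[(i)]
\item $G'PG$ is nonsingular.
\item For each $\tau\in[0,\bar\tau]$, the only zero of
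$\E[\psi(X_i^*+\tau\xi_i,S_i,\theta,\gamma)]$ in $\Theta\times\Gamma$ is
$(\theta_0,\gamma_\tau)$.
\end{enumerate}
\end{assumption}

For analytic $m$, the space $\NN_\infty$ is the closed span of $m^{(k)}(0)$,
$k\ge2$. Thus (i) and (ii) are the infinite-order counterparts of the local and
global conditions of EZ. Define
\[
B\equiv(G'PG)^{-1}G'P,\qquad
\Sigma_\tau\equiv\operatorname{Var}\big[B\psi(X_i^*+\tau\xi_i,S_i,\theta_0,
\gamma_\tau)\big].
\]
Let $\hat B$ be $B$ with $G$ and $P$ replaced by
$\hat G=\nabla_\theta\overline\psi(\hat\theta,\hat\gamma)$ and
$\hat P=\{I+n^{1/2}\overline D(\hat\theta)\overline D(\hat\theta)'\}^{-1}$. Let
$\hat\Sigma$ be the sample second moment matrix of
$\hat B\psi(X_i,S_i,\hat\theta,\hat\gamma)$.

\begin{theorem}[Asymptotic Normality without Shrinking Errors]\label{th:fixed}
Let Assumptions \ref{a:CME}, \ref{a:RS}, \ref{a:ID}, \ref{a:basic} and
\ref{a:smooth} hold. Then, for every sequence $\tau_n\in[0,\bar\tau]$,
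\[
n^{1/2}\Sigma_{\tau_n}^{-1/2}(\hat\theta-\theta_0)\dist N(0,I_p)
\qquad\text{and}\qquad\hat\Sigma-\Sigma_{\tau_n}\prob0 .
\]
The matrix $\Sigma_\tau$ is continuous and positive definite on $[0,\bar\tau]$.
\end{theorem}

\begin{remark}
The sequence $\tau_n$ may be constant, and the estimator does not depend on it.
Since the sequence is arbitrary, Wald confidence sets have correct asymptotic
coverage uniformly over $\tau\in[0,\bar\tau]$.
\end{remark}

\begin{remark}
The proof explains why no rate for $\hat\gamma$ is needed. The penalty keeps
$\hat\gamma$ bounded, so identification makes it converge weakly. The sampling noise
in $\overline D$, the Jacobian, and the cross term of the penalty all act on
$\hat\gamma-\gamma_{\tau_n}$ through compact operators. Weak convergence is enough
to make these terms vanish.
\end{remark}

\subsection{Model Identification}\label{ss:ID}

For an integer $J\ge1$ and a constant $\kappa>0$, consider the instrument functions
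\begin{equation}\label{eq:phi}
\varphi(x)\equiv\big(1,x,\dots,x^J,\ t\mapsto e^{\ii tx-\kappa t^2/2}\big)
\in\R^{J+1}\times L^2(\R;\mathbb C).
\end{equation}
The space $\mathcal V$ of functions $a'\varphi$ contains the polynomials of degree
at most $J$. It also contains every convolution of the $N(0,\kappa)$ density with a
real function in $L^2(\R)$.

Given $\tau$ and $\gamma$, put
\begin{equation}\label{eq:ell}
\ell(t)\equiv\phi_\xi(\tau t)\{1-\phi_{\gamma\varpi}(t)/\phi_q(t)\}.
\end{equation}
The corrected version of $e^{\ii tx}$ has conditional mean
$\ell(t)e^{\ii tX_i^*}$. We have $\ell(0)=1$ and $\ell^{(1)}(0)=0$, and
$\ell\equiv1$ if and only if $\gamma=\gamma_\tau$.

\paragraph{Identification Using a Binary Instrument}
Let $Z_i$ take the values $0$ and $1$ with positive probabilities. Consider the
exponential regression with a concave quadratic index,
\[
\E[Y_i\mid X_i^*,Z_i]=\rho(X_i^*,\theta_0),\qquad
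\rho(x,\theta)=\exp(\theta_1+\theta_2x-\theta_3x^2/2),
\]
where $\Theta\subset\{\theta_3>0\}$ is compact and $\theta_0$ is interior. Take
$J=1$, $M=2$ and
\[
g=(y-\rho(x,\theta))\big((1-z)\varphi(x),\,z\varphi(x)\big).
\]

\begin{proposition}\label{pr:binary}
Suppose $\E Y_i^4<\infty$, $\operatorname{Var}(Y_i\mid X_i^*,Z_i)>0$ a.s., and
$X_i^*\mid Z_i=z\sim N(\mu_z,1)$ with $\mu_0\ne\mu_1$. Let
$\kappa\le\theta_{03}/(1+\theta_{03})$, and use \eqref{eq:gauss} with
$\sigma_q^2(\theta_3+1/\kappa)<1$ on $\Theta$. Then all hypotheses of
Theorem~\ref{th:fixed} hold for every error satisfying Assumptions \ref{a:CME}
and \ref{a:RS}(ii).
\end{proposition}

Normality of $X_i^*$ serves only to check Assumption~\ref{a:ID}. The estimator
does not impose it.

\paragraph{Identification Using a Second Measurement}
Now suppose $\E[Z_i\mid X_i^*]=X_i^*$ and $\phi_{X^*}\neq0$ almost everywhere. Let
$g^\circ$ be a finite vector of moments that satisfies \eqref{eq:model} and whose
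Jacobian has full column rank, and let $m^\circ$ be the corresponding $m$. Take
$g=(g^\circ,(z-x)\varphi(x))$, and suppose the regularity conditions hold.

The corrected version of $(z-x)e^{\ii tx}$ has mean
$\ii\ell^{(1)}(t)\phi_{X^*}(t)$. If this vanishes, then $\ell\equiv1$ and
$\gamma=\gamma_\tau$, and Lemma~\ref{le:exact} gives $\theta=\theta_0$. So
Assumption~\ref{a:ID}(ii) holds.

Next, for $a=(a_1,a_2)$ and $h=a_2'\varphi$,
\begin{equation}\label{eq:second}
a'm(e)=a_1'm^\circ(e)-e\,\E[h(X_i^*+e)].
\end{equation}
Suppose each coordinate of $m^\circ(e)/e$ is a polynomial of degree at most $J$
plus $\int e^{\ii te}k(t)\,dt$, where
$k(t)e^{\kappa t^2/2}/\phi_{X^*}(t)$ is square integrable. Then for every $a_1$
some $a_2$ makes \eqref{eq:second} vanish. Since $a'G$ does not depend on $a_2$,
Assumption~\ref{a:ID}(i) holds.

\section{Extensions}\label{s:ext}

\subsection{Non-differentiable Moment Functions}

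When $g$ is discontinuous it cannot be sharpened. We then use \eqref{eq:psi} and
\eqref{eq:Q} with
\[
\tilde g=g,\qquad b=b_n\to0,
\]
and require smoothness of $m$ only. The law of $\varepsilon_i/\tau_n$ may now vary
with $n$, and its characteristic function may have zeros.

\begin{assumption}{SM}\label{a:SM}
\emph{(Smooth Mean of Order $K$)} $\E|\varepsilon_i|^{2M}\le C\tau_n^{2M}$, and one
of the following holds.
\begin{enumerate}[(i)]
\item $2\le K<M$, and there are $m_1,\dots,m_K\in\HH$ such that
$r(e)\equiv m(e)-\sum_{k=1}^Km_ke^k/k!$ satisfies
$\|r(e)\|\le C(|e|^{K+1}+|e|^M)$ for all $e\in\R$.
\item $K=\infty$, and for some $R>0$ the function $m$ extends holomorphically to a
neighborhood of the strip $|\operatorname{Im}z|\le R$, with
$\|m(z)\|\le C(1+|z|)^M$ on the strip.
\end{enumerate}
\end{assumption}

Let $\bar b_n\equiv n^{-1/(2K+2)}$ in case (i), and $\bar b_n\equiv R/\log n$ in
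case (ii).

\begin{lemma}\label{le:approx}
Let Assumptions \ref{a:CME}, \ref{a:SM} and \ref{a:rough} hold, and suppose
$b_n\le\bar b_n$ and $\tau_n=o(b_n)$. There are $\gamma_n\in\Gamma$ with
$\|\gamma_n\|\to0$ and $\|\E\psi(X_i,S_i,\theta_0,\gamma_n)\|=o(n^{-1/2})$.
\end{lemma}

For finite $K$, let $\NN_K\equiv\operatorname{span}\{m_2,\dots,m_K\}$. In this
section $P$ is the projection onto $\NN_K^\perp$, both in
Assumption~\ref{a:ID}(i) and in the definition of $B$. Let $\Omega$ be the
covariance operator of $g(X_i^*,S_i,\theta_0)$, and put
\[
A_n\equiv n^{1/2}\E[D(X_i,S_i,\theta_0)],\quad W_n\equiv(I+A_nA_n')^{-1},\quad
B_n\equiv(G'W_nG)^{-1}G'W_n .
\]

\begin{theorem}[Asymptotic Normality without Differentiability]\label{th:rough}
Let Assumptions \ref{a:CME}, \ref{a:SM}, \ref{a:ID}(i), \ref{a:basic} and
\ref{a:rough} hold, and suppose $b_n\le\bar b_n$ and $\tau_n=o(b_n)$. Then
\[
n^{1/2}\Sigma_n^{-1/2}(\hat\theta-\theta_0)\dist N(0,I_p),\qquad
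\Sigma_n\equiv B_n\Omega B_n',
\]
and the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity.
Moreover:
\begin{enumerate}[(a)]
\item $\|\{I+n\overline D(\hat\theta)\overline D(\hat\theta)'\}^{-1}-W_n\|\prob0$.
\item Suppose $nb_n^{2k}\to\infty$ for every finite $k\le K$ and, if $K<\infty$,
that $b_n=o(\bar b_n)$. Then $\Sigma_n\to B\Omega B'$.
\end{enumerate}
\end{theorem}

The single choice $b_n=\bar b_n$ covers all sequences
$\tau_n=o(n^{-1/(2K+2)})$ when $K$ is finite, and all sequences
$\tau_n=o(1/\log n)$ when $K=\infty$. By (a), standard errors need only consistent
estimators of $G$ and $\Omega$.

\begin{remark}\label{re:EZ}
The hypotheses of EZ's Theorem~2 imply those of Theorem~\ref{th:rough}, with the
same $K$ and with $b_n=\bar b_n$; see Appendix~\ref{ap:reg}. Letting $b_n/\bar b_n$
tend to zero slowly enough puts us in case (b). By partitioned inversion,
$B\Omega B'$ is then the asymptotic variance of the MERM estimator of $\theta_0$.
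\end{remark}

\begin{remark}
Besides differentiability of $g$, Theorem~\ref{th:rough} drops two conditions of EZ:
global identification of the corrected moments, and linear independence of
$m_2,\dots,m_K$. The latter fails, for instance, in a regression in which $X_i^*$
has no effect, since then $m\equiv0$. The result holds for each fixed distribution
of $(X_i^*,S_i)$. We do not claim uniformity near such points.
\end{remark}

\begin{remark}
In IVQR with a finite vector $\varphi$, Assumptions \ref{a:SM}(i) and
\ref{a:rough}(b) hold if the conditional distribution function of $Y_i$ given
$(X_i^*,Z_i)$ has $K+1$ bounded derivatives, and $X_i^*$ and $\varphi(Z_i)$ have
second moments. With a second measurement, \eqref{eq:second} shows that
Assumption~\ref{a:ID}(i) holds at every finite order $K\le J+1$, using only the
polynomial part of \eqref{eq:phi}.
\end{remark}

\subsection{Sharpness of the Rates}

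The next result is a minimax bound, so the latent distribution may vary with $n$.

\begin{theorem}\label{th:lower}
For each $K\in\{2,3,\dots,\infty\}$ there are a moment function $g$ and a constant
$c>0$ with the following property. Let $0<\tau_n\to0$, with $\tau_n\ge12/\log n$ if
$K=\infty$. There are two sequences of models $\mathbb P_{1n},\mathbb P_{2n}$ with
error standard deviation $\tau_n$, which satisfy \eqref{eq:model} and Assumptions
\ref{a:CME}, \ref{a:SM} and \ref{a:ID}(i) with $C$, $M$, $R$ fixed and $\|B\|$
bounded, such that every estimator $\tilde\theta$ has
\[
\liminf_{n\to\infty}\max_{j=1,2}\mathbb P_{jn}
\big(|\tilde\theta-\theta_0(\mathbb P_{jn})|\ge c\,d_n\big)>0,\qquad
d_n=\begin{cases}\tau_n^{K+1},&K<\infty,\\ n^{-1/2}/\tau_n,&K=\infty.\end{cases}
\]
\end{theorem}

Uniform $\sqrt n$-consistency under these assumptions is therefore impossible when
$K<\infty$ and $\tau_nn^{1/(2K+2)}\to\infty$, and when $K=\infty$ and
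$\tau_n\ge12/\log n$. In the second case the two models share the same error
distribution, so knowing it would not help.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Armstrong, T. B., and M. Koles\'ar (2021): ``Sensitivity Analysis Using
Approximate Moment Condition Models,'' \emph{Quantitative Economics}, 12, 77--108.
\item Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023):
``Inference on Strongly Identified Functionals of Weakly Identified Functions,''
arXiv:2208.08291.
\item Bonhomme, S., and M. Weidner (2022): ``Minimizing Sensitivity to Model
Misspecification,'' \emph{Quantitative Economics}, 13, 907--954.
\item Butucea, C., and M.-L. Taupin (2008): ``New M-Estimators in Semi-parametric
Regression with Errors in Variables,'' \emph{Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques}, 44, 393--421.
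\item Carrasco, M., and J.-P. Florens (2000): ``Generalization of GMM to a Continuum
of Moment Conditions,'' \emph{Econometric Theory}, 16, 797--834.
\item Chesher, A. (2017): ``Understanding the Effect of Measurement Error on Quantile
Regressions,'' \emph{Journal of Econometrics}, 200, 223--237.
\item Evdokimov, K. S., and A. Zeleneev (2024): ``Nonparametric Identification and
Estimation with Non-Classical Errors-in-Variables,'' arXiv:2403.11309.
\item Evdokimov, K. S., and A. Zeleneev (2026): ``Simple Estimation of Semiparametric
Models with Measurement Errors,'' arXiv:2306.14311, version of November 2026.
\item Hausman, J. A., H. Ichimura, W. K. Newey, and J. L. Powell (1991):
``Identification and Estimation of Polynomial Errors-in-Variables Models,''
\emph{Journal of Econometrics}, 50, 273--295.
\item Hong, H., and E. Tamer (2003): ``A Simple Estimator for Nonlinear Error in
Variable Models,'' \emph{Journal of Econometrics}, 117, 1--19.
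\item Hu, Y., and S. M. Schennach (2008): ``Instrumental Variable Treatment of
Nonclassical Measurement Error Models,'' \emph{Econometrica}, 76, 195--216.
\item Pakes, A., and D. Pollard (1989): ``Simulation and the Asymptotics of
Optimization Estimators,'' \emph{Econometrica}, 57, 1027--1057.
\item Schennach, S. M. (2004): ``Estimation of Nonlinear Models with Measurement
Error,'' \emph{Econometrica}, 72, 33--75.
\item Schennach, S. M. (2007): ``Instrumental Variable Estimation of Nonlinear
Errors-in-Variables Models,'' \emph{Econometrica}, 75, 201--239.
\item Schennach, S. M. (2008): ``Quantile Regression with Mismeasured Covariates,''
\emph{Econometric Theory}, 24, 1010--1043.
\item Schennach, S. M., and Y. Hu (2013): ``Nonparametric Identification and
Semiparametric Estimation of Classical Measurement Error Models without Side
Information,'' \emph{Journal of the American Statistical Association}, 108, 177--186.
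\item Severini, T. A., and G. Tripathi (2012): ``Efficiency Bounds for Estimating
Linear Functionals of Nonparametric Regression Models with Endogenous Regressors,''
\emph{Journal of Econometrics}, 170, 491--498.
\item Stefanski, L. A. (1989): ``Unbiased Estimation of a Nonlinear Function of a
Normal Mean with Application to Measurement Error Models,'' \emph{Communications in
Statistics, Theory and Methods}, 18, 4335--4358.
\item Stefanski, L. A., and R. J. Carroll (1990): ``Deconvoluting Kernel Density
Estimators,'' \emph{Statistics}, 21, 169--184.
\item Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation},
Springer.
\item van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and
Empirical Processes}, Springer.
\end{list}
\endgroup

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Regularity Conditions}\label{ap:reg}

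\noindent\textbf{Notation.} Let $g_i^*(e,\theta)\equiv g(X_i^*+e,S_i,\theta)$ and
$g_i^*\equiv g_i^*(0,\theta_0)$. The set $\Theta_0\subset\Theta$ is a closed ball
centered at $\theta_0$. The envelopes $F_i,F_{1i},F_{2i}$ are functions of
$(X_i^*,S_i)$. Constants $C$ may change from line to line.

\begin{assumption}{A.1}\label{a:basic}
Equation \eqref{eq:model} holds, $\Theta$ is compact, and $\theta_0$ is an interior
point. If $a'g_i^*=0$ a.s., then $a'G=0$.
\end{assumption}

\begin{assumption}{A.2}\label{a:smooth}
\emph{(For Section \ref{s:frame})} For each $s$, the function $\tilde g$ is
continuous on $\R\times\Theta$, and $\nabla_\theta\tilde g$ exists and is continuous
on $\R\times\Theta_0$. For some $F_i$ with $\E F_i^2<\infty$ and all $e$,
\[
\sup_{\Theta}\|\tilde g(X_i^*+e,S_i,\theta)\|
+\sup_{\Theta_0}\|\nabla_\theta\tilde g(X_i^*+e,S_i,\theta)\|\le F_i(1+|e|)^M .
\]
\end{assumption}

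\begin{assumption}{A.3}\label{a:rough}
\emph{(For Section \ref{s:ext})} Either (a) or (b) holds.
\begin{enumerate}[(a)]
\item In $\theta$, the function $g$ is continuous on $\Theta$ and continuously
differentiable on $\Theta_0$. Let $\omega(e)=|e|+|e|^M$ and
$d_i(e,\theta)=g_i^*(e,\theta)-g_i^*(0,\theta)$. There are $F_{1i},F_{2i}$ with
$\E F_{1i}+\E F_{2i}^2<\infty$ such that, for all $e$,
\begin{align*}
\sup_\Theta\|g_i^*(0,\theta)\|+\sup_{\Theta_0}\|\nabla_\theta g_i^*(0,\theta)\|
&\le F_{1i},&\|g_i^*\|&\le F_{2i},\\
\sup_\Theta\|d_i(e,\theta)\|+\sup_{\Theta_0}\|\nabla_\theta d_i(e,\theta)\|
&\le F_{1i}\omega(e),&\|d_i(e,\theta_0)\|&\le F_{2i}\omega(e).
\end{align*}
\item $\E\|g_i^*\|^2<\infty$. In some orthonormal basis of $\HH$, the coordinate
classes $\{g_j(\cdot,\cdot,\theta):\theta\in\Theta\}$ are pointwise measurable and
VC-subgraph, with indices bounded in $j$. The function
\[
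\Delta(e,\delta)\equiv\Big\{\sum_j\E\sup_{\theta\in\Theta:\,|\theta-\theta_0|\le\delta}
|g_{ij}^*(e,\theta)-g_{ij}^*|^2\Big\}^{1/2}
\]
is at most $C(1+|e|)^M$ and tends to zero as $(e,\delta)\to0$. The function
$m(e,\theta)$ is continuous. On $\R\times\Theta_0$, its derivative
$\nabla_\theta m(e,\theta)$ exists, is bounded by $C(1+|e|)^M$, and is continuous at
$(0,\theta_0)$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Details for Remark \ref{re:EZ}.} Suppose the hypotheses of EZ's
Theorem~2 hold, and use their $K$ and $M$. EZ restrict $g$ only on a closed interval
containing the supports of $X_i^*$ and $X_i$. Beyond a finite endpoint, extend $g$ by
its Taylor polynomial of degree $K$ at that endpoint. This preserves their bounds on
the increments of the $K$th derivatives of $g$ and $\nabla_\theta g$ from any point
of the interval. Taylor's theorem and their Assumptions MME, A.1 and A.3 then give
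our Assumptions \ref{a:SM}(i) and \ref{a:rough}(a), with
$m_k=\E[g_x^{(k)}(X_i^*,S_i,\theta_0)]$.

Their rank condition says that $(G,m_2,\dots,m_K)$ has full column rank, which
implies Assumption~\ref{a:ID}(i). Their conditions on $\Theta$ and their positive
definite $\Omega$ give Assumption~\ref{a:basic}. Finally, they allow an estimated
weighting matrix $\hat\Xi\prob\Xi$. Give $\HH$ the inner product defined by $\Xi$.
Using $\hat\Xi$ in \eqref{eq:Q} multiplies $\hat Q$ by $1+o_p(1)$ uniformly. Since
$\inf\hat Q=O_p(1)$, the resulting estimator still minimizes $\hat Q$ up to $o_p(1)$.

\section{Proofs of Lemmas \ref{le:exact} and \ref{le:approx}}

Let $\nu=\gamma\varpi$. Then $\|\gamma\|^2$ is a constant times
$\int\nu^2(1+u^2)^{M+1}du$. Plancherel's theorem and the Cauchy--Schwarz inequality
give
\begin{equation}\label{eq:sob}
\|\gamma\|^2\asymp\sum_{j=0}^{M+1}\int|\phi_\nu^{(j)}(t)|^2dt,\qquad
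\int(1+|u|)^M|\nu(u)|\,du\le C\|\gamma\| .
\end{equation}
Hence a Hermitian function with finite Sobolev norm of order $M+1$ equals
$\phi_{\gamma\varpi}$ for a unique $\gamma\in\Gamma$, provided that it and its first
derivative vanish at zero.

\begin{proof}[Proof of Lemma \ref{le:exact}]
The function $\phi_q(t)\{1-1/\phi_\xi(\tau t)\}$ is Hermitian. It and its derivative
vanish at zero because $\E\xi_i=0$. Its derivatives up to order $M+1$ are continuous
in $\tau$ and are dominated by $C\Lambda\sum_{j\le M+1}|\phi_q^{(j)}|\in L^2$. So
$\gamma_\tau$ exists, and it is continuous by \eqref{eq:sob} and dominated
convergence.

Comparing Fourier transforms shows that the law of $\tau\xi_i$, convolved with
$q-\gamma_\tau\varpi$, has density $q$. Also,
\[
\psi(x,s,\theta,\gamma_\tau)=\int\tilde g(x+u,s,\theta)(q-\gamma_\tau\varpi)(u)\,du .
\]
The claim follows from Fubini's theorem, which applies by \eqref{eq:sob} and
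Assumption~\ref{a:smooth}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:approx}]
Write $b=b_n$, and take $n$ large enough that $b\le1$. Let $\chi$ be an even
$C^\infty$ function that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $L$ be
the Schwartz function with $\phi_L=\chi$. Let $\phi_n$ be the characteristic function
of $\varepsilon_i/b$. Since $\E|\varepsilon_i/b|^{2M}\to0$, the function $\phi_n-1$
and its first $M+1$ derivatives tend to zero uniformly on $[-2,2]$. For large $n$,
define $\nu_n=\gamma_n\varpi$ by $\phi_{\nu_n}=\chi(1-1/\phi_n)$. By \eqref{eq:sob},
$\gamma_n\in\Gamma$ and $\|\gamma_n\|\to0$.

We have
\[
\E\psi(X_i,S_i,\theta_0,\gamma_n)
=\E m(\varepsilon_i)-\int\E m(\varepsilon_i+bu)\nu_n(u)\,du
=\int m(bu)\lambda_n(du),
\]
where the signed measure $\lambda_n$ has Fourier transform
\begin{equation}\label{eq:lam}
\phi_n(1-\phi_{\nu_n})=1+(\phi_n-1)(1-\chi).
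\end{equation}

\emph{Case $K<\infty$.} The transform \eqref{eq:lam} equals $1$ near zero, so the
moments of $\lambda_n$ of orders $1,\dots,K$ vanish. We may thus replace $m$ by $r$.
By \eqref{eq:sob}, the norm of the result is at most
\[
C\tau_n^{K+1}+Cb^{K+1}\|\gamma_n\|=o(b^{K+1})=o(n^{-1/2}).
\]

\emph{Case $K=\infty$.} By \eqref{eq:lam} and $m(0)=0$, the integral equals
$\E k(\varepsilon_i)-k(0)$, where $k(x)=m(x)-\int m(x+bu)L(u)\,du$. Fix $x\in\R$ and
write $m(x+z)=(z+2\ii R)^{M+2}f(z)$. On the strip,
$\|f(z)\|\le C(1+|x|)^M(1+|z|)^{-2}$. Moving the contour of the Fourier integral to
$\operatorname{Im}z=\pm R$ shows that $f(z)=\int e^{\ii tz}h(t)\,dt$ for real $z$,
with $\|h(t)\|\le C(1+|x|)^Me^{-R|t|}$. Therefore
\[
k(x)=\int h(t)\,(2\ii R-\ii\partial_t)^{M+2}\{1-\chi(bt)\}\,dt .
\]
The factor multiplying $h(t)$ is bounded uniformly in $b\le1$, and it vanishes for
$|t|\le1/b$. Hence $\|k(x)\|\le C(1+|x|)^Me^{-R/b}\le C(1+|x|)^M/n$, which proves the
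claim.
\end{proof}

\section{Proof of Theorem \ref{th:fixed}}

\subsection{Auxiliary Lemmas}

For a bounded operator $A:\Gamma\to\HH$, let $W(A)\equiv(I+AA')^{-1}$.

\begin{lemma}\label{le:W}
(i) $\|W(A)-W(\tilde A)\|\le\|A-\tilde A\|$.
(ii) If $A_n'v\to0$, then $W(A_n)v\to v$.
(iii) If $A_n\eta_n\to v$ for some $\eta_n\to0$, then $W(A_n)v\to0$.
\end{lemma}

\begin{proof}
By the spectral theorem, $\|W(A)\|\le1$ and $\|W(A)A\|\le1/2$. This gives (iii).
Part (ii) follows from $I-W(A)=W(A)AA'$. Part (i) follows from
\[
W(A)-W(\tilde A)=W(A)\{(\tilde A-A)\tilde A'+A(\tilde A-A)'\}W(\tilde A).\qedhere
\]
\end{proof}

The next lemma serves both Theorems \ref{th:fixed} and \ref{th:rough}. Let
$\gamma_n\in\Gamma$ and $A_n$ be nonrandom, with $\sup_n\|BA_n\|<\infty$. Put
$W_n=W(A_n)$ and $B_n=(G'W_nG)^{-1}G'W_n$. Let $U_n=n^{-1/2}\sum_i\zeta_i$, where the
$\zeta_i$ are i.i.d., centered and square integrable, their law does not depend on
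$n$, and $a'\zeta_i=0$ a.s.\ implies $a'G=0$. Define
\[
L_n(t,\eta)\equiv(U_n+Gt-A_n\eta,\ \eta)\in\HH\times\Gamma .
\]
Call a random sequence $(t_n,\eta_n)$ \emph{regular} if, for some $r_n$ with
$\|r_n\|=o_p(1+|t_n|)$,
\[
\hat Q(\theta_0+n^{-1/2}t_n,\gamma_n+\eta_n)
=\|L_n(t_n,\eta_n)+r_n\|^2+\|\gamma_n\|^2+o_p(1).
\]
Finally, let $\hat t=n^{1/2}(\hat\theta-\theta_0)$ and $\hat\eta=\hat\gamma-\gamma_n$.

\begin{lemma}\label{le:lin}\leavevmode
\begin{enumerate}[(i)]
\item $(G'W_nG)^{-1}$ exists and is bounded. The function $\|L_n\|$ has a unique
minimizer $(t^*,\eta^*)$, and $t^*=-B_nU_n$. Each of $t^*$, $\eta^*$ and $A_n\eta^*$
is $O_p(1)$.
\item The eigenvalues of $\Sigma_n=\operatorname{Var}(B_n\zeta_i)$ are bounded away
from zero and infinity, and $\Sigma_n^{-1/2}t^*\dist N(0,I_p)$.
\item If $(\hat t,\hat\eta)$ and $(t^*,\eta^*)$ are regular, then
$\hat t=t^*+o_p(1)$.
\end{enumerate}
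\end{lemma}

\begin{proof}
(i) Let $L_n^0(t,\eta)=(Gt-A_n\eta,\eta)$. Since $BG=I_p$, we have
$t=B(Gt-A_n\eta)+BA_n\eta$. So there is $c>0$, not depending on $n$, with
\begin{equation}\label{eq:coer}
\|L_n^0(t,\eta)\|\ge c(|t|+\|\eta\|).
\end{equation}
Thus $L_n^0$ is injective and has closed range. The minimizer is obtained by
projection, and $\|L_n^0(t^*,\eta^*)\|\le\|U_n\|=O_p(1)$. The identity
$\min_\eta\{\|v-A_n\eta\|^2+\|\eta\|^2\}=v'W_nv$ gives $G'W_nG\ge c^2I_p$ and the
formula for $t^*$.

(ii) The operators $B_n$ are bounded. So every subsequence has a further subsequence
along which the rows of $B_n$ converge weakly to those of some $B_\infty$, and
$B_\infty G=I_p$. Along it, by dominated convergence,
\[
\E|(B_n-B_\infty)U_n|^2=\E|(B_n-B_\infty)\zeta_i|^2\to0 .
\]
Hence $\Sigma_n\to\operatorname{Var}(B_\infty\zeta_i)$. This limit is nonsingular,
because $v'B_\infty\zeta_i=0$ a.s.\ implies $v'=v'B_\infty G=0$. The central limit
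theorem for $B_\infty U_n$ completes the argument.

(iii) By the definition of the estimator and regularity,
\[
\|L_n(\hat t,\hat\eta)+\hat r_n\|^2\le\|L_n(t^*,\eta^*)\|^2+o_p(1)=O_p(1).
\]
With \eqref{eq:coer}, this gives $c|\hat t|\le O_p(1)+o_p(|\hat t|)$. So
$\hat t=O_p(1)$ and $\hat r_n=o_p(1)$. By Pythagoras' theorem,
\[
\|L_n^0(\hat t-t^*,\hat\eta-\eta^*)\|^2
=\|L_n(\hat t,\hat\eta)\|^2-\|L_n(t^*,\eta^*)\|^2\le o_p(1).
\]
Apply \eqref{eq:coer} once more.
\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}

By passing to subsequences, we may assume $\tau_n\to\tau$. Put
\begin{gather*}
\gamma_n=\gamma_{\tau_n},\qquad
\zeta_i=\psi(X_i^*+\tau\xi_i,S_i,\theta_0,\gamma_\tau),\\
D_\tau=\E D(X_i^*+\tau\xi_i,S_i,\theta_0),\qquad A_n=n^{1/2}D_{\tau_n}.
\end{gather*}
Lemma~\ref{le:exact} gives $\E[\zeta_i\mid X_i^*,S_i]=g_i^*$. So $\zeta_i$ is
centered, and by Assumption~\ref{a:basic}, $a'\zeta_i=0$ a.s.\ implies $a'G=0$.

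\emph{Step 1: laws of large numbers.} The Hilbert--Schmidt norm of $D(x,s,\theta)$ is
at most $\{\int\|\tilde g(x+u,s,\theta)\|^2\varpi(u)\,du\}^{1/2}$. Evaluate $g$, $D$
and their $\theta$-derivatives at $(X_i^*+\tau\xi_i,S_i,\theta)$, and use this norm
for operators. By Assumption~\ref{a:smooth}, all four are continuous in
$(\theta,\tau)$ and bounded by $CF_i(1+|\xi_i|)^M$, which is square integrable. By
the strong law in a separable Banach space, their sample means converge uniformly in
$(\theta,\tau)$, with $\theta\in\Theta_0$ for the derivatives. The limits are
continuous, and those of $D$ and its derivatives are compact operators.

Dominated convergence also gives
$\E\|\psi(X_i,S_i,\theta_0,\gamma_n)-\zeta_i\|^2\to0$. Hence
$\Sigma_{\tau_n}\to\Sigma_\tau$. Since both terms are centered,
\begin{equation}\label{eq:score}
n^{1/2}\overline\psi(\theta_0,\gamma_n)=U_n+o_p(1).
\end{equation}

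\emph{Step 2: for every $\tau$, the range of $D_\tau$ is a dense subspace of
$\NN_\infty$.} Let $\tilde m(e)=\E\tilde g(X_i^*+e,S_i,\theta_0)$ and
$\tilde m_\tau(e)=\E\tilde m(e+\tau\xi_i)$. By the definition of $\Gamma$,
$D_\tau'a=0$ if and only if $a'\tilde m_\tau$ is affine. In that case
\[
a'm(e)=\int a'\tilde m_\tau(e+u)(q-\gamma_\tau\varpi)(u)\,du
\]
is affine and vanishes at zero, so $a\perp\NN_\infty$.

Conversely, suppose $a'm=a'\tilde m*q$ is linear. Then the Fourier transform of the
tempered distribution $a'\tilde m$ is annihilated by $t^2\phi_q(t)$. Since $\phi_q$ is
smooth and has no zeros, it is annihilated by $t^2$. So $a'\tilde m$ is affine, and
so is $a'\tilde m_\tau$. This proves that $\ker D_\tau'=\NN_\infty^\perp$.

In particular, $BA_n=0$. Moreover, for any $s_n\to\infty$,
\begin{equation}\label{eq:WP}
W(s_nD_{\tau_n})v\to Pv\quad\text{for all }v\in\HH .
\end{equation}
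For $v\perp\NN_\infty$ this is Lemma~\ref{le:W}(ii). For $v=D_\tau\gamma$ it is
Lemma~\ref{le:W}(iii) with $\eta_n=\gamma/s_n$. The general case follows by density.
Hence $B_n\to B$. By Lemma~\ref{le:lin}(ii), $\Sigma_\tau$ is positive definite and
$t^*\dist N(0,\Sigma_\tau)$.

\emph{Step 3: weakly null sequences.} Call a random sequence $\eta_n\in\Gamma$
\emph{weakly null} if $\|\eta_n\|=O_p(1)$ and $v'\eta_n\prob0$ for each $v\in\Gamma$.
A fixed compact operator maps such a sequence to $o_p(1)$. Let $\Pi_j$ project onto
the first $j$ elements of an orthonormal basis of $\Gamma$, and let
$D_i=D(X_i,S_i,\theta_0)$. By dominated convergence,
\begin{equation}\label{eq:tail}
\lim_{j\to\infty}\limsup_{n\to\infty}\E\|D_i(I-\Pi_j)\|_{\HS}^2=0 .
\end{equation}
Let $E_n=n^{1/2}\{\overline D(\theta_0)-D_{\tau_n}\}$. Then
$\E\|E_n\|_{\HS}^2\le C$ and
$\E\|E_n(I-\Pi_j)\|_{\HS}^2\le\E\|D_i(I-\Pi_j)\|_{\HS}^2$. Splitting
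$\eta_n=\Pi_j\eta_n+(I-\Pi_j)\eta_n$ shows that $E_n\eta_n=o_p(1)$.

Now suppose $\eta_n$ is weakly null and
$\theta_n=\theta_0+n^{-1/2}t_n\prob\theta_0$. By Step~1, compactness, and
Lemma~\ref{le:exact}, we have
$\nabla_\theta\overline\psi(\theta,\gamma_n+\eta_n)=G+o_p(1)$ uniformly on the segment
from $\theta_0$ to $\theta_n$. With \eqref{eq:score} and $E_n\eta_n=o_p(1)$, this gives
\[
n^{1/2}\overline\psi(\theta_n,\gamma_n+\eta_n)=U_n+Gt_n-A_n\eta_n+o_p(1+|t_n|).
\]
Also $\gamma_n'\eta_n=o_p(1)$, because $\gamma_n\to\gamma_\tau$. So $(t_n,\eta_n)$ is
regular.

\emph{Step 4: both minimizers are regular.} By \eqref{eq:score},
$\hat Q(\hat\theta,\hat\gamma)\le\hat Q(\theta_0,\gamma_n)+o_p(1)=O_p(1)$. Thus
$\hat\gamma=O_p(1)$ and $\overline\psi(\hat\theta,\hat\gamma)=o_p(1)$. Let
$\Psi(\theta,\gamma)=\E\psi(X_i^*+\tau\xi_i,S_i,\theta,\gamma)$. Step~1 gives
$\Psi(\hat\theta,\hat\gamma)=o_p(1)$.

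Give a closed ball of $\Gamma$ its weak topology. Its product with $\Theta$ is
compact. The map $\Psi$ is continuous on this product, because the expectation of $D$
is a compact operator that is continuous in $\theta$. By Assumption~\ref{a:ID}(ii),
$\|\Psi\|$ is bounded away from zero on this product outside any neighborhood of
$(\theta_0,\gamma_\tau)$. So $\hat\theta\prob\theta_0$ and $\hat\eta$ is weakly null.

Next, Lemma~\ref{le:lin}(i) gives $\eta^*=O_p(1)$ and $D_\tau\eta^*=o_p(1)$. Thus
$v'\eta^*\prob0$ for all $v$ in the range of $D_\tau'$. This range is dense, because
$D_\tau$ is injective by Assumption~\ref{a:ID}(ii). So $\eta^*$ is weakly null.
Step~3 and Lemma~\ref{le:lin}(iii) now give $\hat t\dist N(0,\Sigma_\tau)$.

\emph{Step 5: the variance estimator.} Step~3 gives $\hat G\prob G$. Since
$\overline D(\hat\theta)-D_{\tau_n}=O_p(n^{-1/2})$, Lemma~\ref{le:W}(i) gives
$\|\hat P-W(n^{1/4}D_{\tau_n})\|=o_p(1)$. By \eqref{eq:WP}, $\hat B\prob B$. Finally,
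$\|\psi(X_i,S_i,\hat\theta,\hat\gamma)-\zeta_i\|$ is at most
\[
CF_i(1+|\xi_i|)^M(1+\|\hat\gamma\|)|\hat\theta-\theta_0|+\|D_i\hat\eta\|
+\|\psi(X_i,S_i,\theta_0,\gamma_n)-\zeta_i\|
\]
when $\hat\theta\in\Theta_0$. The sample mean square of each term is $o_p(1)$. For the
middle term, this follows from \eqref{eq:tail} and the splitting used in Step~3.
Hence $\hat\Sigma\prob\Sigma_\tau$.\qed

\section{Proof of Theorem \ref{th:rough}}

\noindent\textbf{Notation.} Let
$\overline g(e,\theta)=n^{-1}\sum_ig(X_i+e,S_i,\theta)$,
$m_\varepsilon(e)=\E m(e+\varepsilon_i)$, and $U_n=n^{-1/2}\sum_ig_i^*$. For a
function $f$ of $u$, let
$\|f\|_\star^2=\|f(0)\|^2+\int\|f(u)\|^2\varpi(u)\,du$. Define
\[
R_n(u,\theta)=n^{1/2}\{\overline g(b_nu,\theta)-m_\varepsilon(b_nu)
-G(\theta-\theta_0)\}-U_n .
\]

\begin{lemma}\label{le:emp}
Under the hypotheses of Theorem~\ref{th:rough}, for every $\delta_n\to0$,
\[
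\sup_\Theta\|\overline g(b_n\cdot,\theta)-m(0,\theta)\|_\star=o_p(1),\qquad
\sup_{|\theta-\theta_0|\le\delta_n}
\frac{\|R_n(\cdot,\theta)\|_\star}{1+n^{1/2}|\theta-\theta_0|}=o_p(1).
\]
\end{lemma}

\begin{proof}
Suppose $0\le h(e,\delta)\le C(1+|e|)^M$ and $h(e,\delta)\to0$ as $(e,\delta)\to0$.
For each $\epsilon>0$ we have $h(e,\delta)\le\epsilon+C_\epsilon|e|^M$ for all small
$\delta$. Since $\E|\varepsilon_i|^{2M}\to0$, $b_n\to0$ and
$\int u^{2M}\varpi(u)\,du<\infty$, it follows that
\begin{equation}\label{eq:h}
\E\|h(\varepsilon_i+b_n\cdot,\delta_n)\|_\star^2\to0 .
\end{equation}

\emph{Under Assumption \ref{a:rough}(a).} The function $\overline g(b_nu,\theta)$ and
its $\theta$-derivative differ from $n^{-1}\sum_ig_i^*(0,\theta)$ and its derivative
by at most $n^{-1}\sum_iF_{1i}\omega(\varepsilon_i+b_nu)$. The $\star$-norm of this
bound is $o_p(1)$, by the triangle inequality, independence and \eqref{eq:h}. The
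uniform law of large numbers now gives the first claim. With the mean value
inequality, it also gives
$\|R_n(\cdot,\theta)-R_n(\cdot,\theta_0)\|_\star\le o_p(1)\,n^{1/2}|\theta-\theta_0|$
uniformly over $|\theta-\theta_0|\le\delta_n$. Finally,
\[
\E\|R_n(\cdot,\theta_0)\|_\star^2\le
\E F_{2i}^2\;\E\|\omega(\varepsilon_i+b_n\cdot)\|_\star^2\to0 .
\]

\emph{Under Assumption \ref{a:rough}(b).} We use the following maximal inequality. For
a measurable VC-subgraph class with envelope $F$, the empirical process satisfies
$\E\sup_f|\mathbb G_nf|^2\le C\,\E F^2$, where $C$ depends only on the VC index (van
der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Composing with a fixed map
and subtracting a fixed function do not increase the index. Apply the inequality to
each coordinate of
\[
R_n^0(u,\theta)=n^{1/2}\{\overline g(b_nu,\theta)
-\E m(\varepsilon_i+b_nu,\theta)\}-U_n .
\]
Summing over coordinates and integrating over $u$ gives
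\[
\E\sup_{|\theta-\theta_0|\le\delta}\|R_n^0(\cdot,\theta)\|_\star^2
\le C\,\E\|\Delta(\varepsilon_i+b_n\cdot,\delta)\|_\star^2 .
\]
The right side is bounded when $\delta$ is the diameter of $\Theta$. By \eqref{eq:h},
it tends to zero when $\delta=\delta_n$. The remaining terms are nonrandom. For the
first claim, apply \eqref{eq:h} to $\sup_\Theta\|m(e,\theta)-m(0,\theta)\|$. For the
second, apply it to
$\sup_{|\theta-\theta_0|\le\delta}\|\nabla_\theta m(e,\theta)-G\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rough}]
We apply Lemma~\ref{le:lin} with $\zeta_i=g_i^*$, with $\gamma_n$ from
Lemma~\ref{le:approx}, and with
\[
A_n\gamma=n^{1/2}\int m_\varepsilon(b_nu)\gamma(u)\varpi(u)\,du .
\]
Elements of $\Gamma$ annihilate affine functions. If $K=\infty$, then $Bm(e)$ is
linear, so $BA_n=0$. If $K<\infty$, then $Bm(e)=Bm_1e+Br(e)$, so
$\|BA_n\|\le Cn^{1/2}b_n^{K+1}\le C$.

Since $\int\gamma\varpi=0$, we have, for $t=n^{1/2}(\theta-\theta_0)$,
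\begin{multline*}
n^{1/2}\overline\psi(\theta,\gamma)=U_n+Gt-A_n(\gamma-\gamma_n)
+n^{1/2}\E\psi(X_i,S_i,\theta_0,\gamma_n)\\
+R_n(0,\theta)-\int R_n(u,\theta)\gamma(u)\varpi(u)\,du .
\end{multline*}
By Lemmas \ref{le:approx} and \ref{le:emp}, every sequence with $t_n=o_p(n^{1/2})$ and
$\eta_n=O_p(1)$ is regular. This includes $(t^*,\eta^*)$ and $(0,0)$. The latter gives
$\hat Q(\hat\theta,\hat\gamma)=O_p(1)$, so $\hat\gamma=O_p(1)$ and
$\overline\psi(\hat\theta,\hat\gamma)=o_p(1)$. The first claim of Lemma~\ref{le:emp}
then gives $m(0,\hat\theta)=o_p(1)$. By \eqref{eq:model}, continuity and compactness,
$\hat\theta\prob\theta_0$. So $(\hat t,\hat\eta)$ is regular, and Lemma~\ref{le:lin}
proves the main claim.

(a) We have
$\|n^{1/2}\overline D(\hat\theta)-A_n\|\le\|R_n(\cdot,\hat\theta)\|_\star=o_p(1)$.
Apply Lemma~\ref{le:W}(i).

(b) It suffices to show that $W_nv\to Pv$ for all $v$. For $v\perp\NN_K$, the argument
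used for $BA_n$ gives $A_n'v\to0$, so $W_nv\to v$.

Next fix a finite $k$ with $2\le k\le K$, and put $m_k=m^{(k)}(0)$ if $K=\infty$.
Choose a bounded $\gamma\in\Gamma$, supported on $[-1,1]$, with
$\int u^j\gamma\varpi=k!\,1\{j=k\}$ for $0\le j\le k$. Then
\[
b_n^{-k}\int m_\varepsilon(b_nu)\gamma(u)\varpi(u)\,du\to m_k .
\]
For $K<\infty$, this follows by expanding $m$ to order $k$. For $K=\infty$, expand
$m_\varepsilon$ instead: by Cauchy's estimates, $m_\varepsilon^{(k+1)}$ is bounded on
$[-1,1]$ uniformly in $n$, and $m_\varepsilon^{(k)}(0)\to m_k$. Now
Lemma~\ref{le:W}(iii), with $\eta_n=\gamma/(n^{1/2}b_n^k)$, gives $W_nm_k\to0$. The
vectors $m_k$ span a dense subspace of $\NN_K$, which completes the proof.
\end{proof}

\section{Proof of Proposition \ref{pr:binary}}

Write $\rho_\theta=\rho(\cdot,\theta)$ and $\rho=\rho_{\theta_0}$. Let $N(\mu,v)$ also
denote the normal density, and let $f_z=N(\mu_z,1)$. Put
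\[
\lambda=1+\theta_{03},\qquad v=1-1/\lambda,\qquad
\alpha_z=(\mu_z+\theta_{02})/\lambda,\qquad d=\mu_1-\mu_0 .
\]
Then $\kappa\le v<1$. Completing the square gives constants $c_z>0$ such that
\begin{equation}\label{eq:fact}
\rho f_z=c_zN(\alpha_z,1/\lambda),\qquad c_0f_0=(\rho f_0)*n_0,\qquad
n_0\equiv N(\mu_0-\alpha_0,v).
\end{equation}

\emph{Regularity conditions.} We have
$|\rho_\theta(x+\ii y)|=\rho_\theta(x)e^{\theta_3y^2/2}$, and the last component of
$\varphi(x+\ii y)$ has norm $Ce^{y^2/(2\kappa)}$. The restriction on $\sigma_q$
therefore gives Assumptions \ref{a:RS}(i) and \ref{a:smooth}, with
$F_i=C(1+|Y_i|)(1+|X_i^*|)$. If $a'g_i^*=0$ a.s., the instrument function defined by
$a$ vanishes a.s., because $Y_i$ has positive conditional variance. Then $a'G=0$.
Equation \eqref{eq:model} will follow from Assumption~\ref{a:ID}(ii) with $\tau=0$.

\emph{Assumption \ref{a:ID}(i).} Translating $x$ preserves $\mathcal V$ and the space
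of quadratic polynomials, so we may assume that $\rho$ is even. Absorbing the
probabilities of $Z_i$, each pair $(h_0,h_1)\in\mathcal V^2$ corresponds to some $a$
with
\[
a'm(e)=\sum_z\int\{\rho(x)-\rho(x+e)\}h_z(x+e)f_z(x)\,dx .
\]
Let $w(x)=w_0+w_1x+w_2x^2$, and suppose that $\sum_z\int w\rho h_zf_z=0$ for every
pair that makes $a'm$ linear. We must show that $w=0$.

Write $f_z^-(x)=f_z(-x)$, and consider the pairs $(f_0^-,0)$ and $(f_1^-,f_0^-)$. For
both, the substitution $x\mapsto-x-e$ changes the sign of the summed integrand, so
$a'm\equiv0$. Hence $w$ is orthogonal to the two even weights $\rho(x)e^{-x^2}$ and
$\rho(x)e^{-x^2}\cosh(d\,x)$. After normalization the second has a strictly larger
second moment, because $\cosh(d\,x)$ increases strictly in $|x|$. So $w_0=w_2=0$, and
$w\rho$ is a multiple of $\rho^{(1)}$.

It now suffices to find a pair $(h,0)$ with $a'm(e)=e$. Indeed, differentiating at
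$e=0$ then gives $\int\rho^{(1)}hf_0=-1$, so $w_1=0$. Define
$Th(x)=\int(\rho h)(x+y)n_0(y)\,dy$. By \eqref{eq:fact}, for $h$ affine or in $L^2$,
\begin{equation}\label{eq:T}
\int\{\rho(x)-\rho(x+e)\}h(x+e)f_0(x)\,dx
=c_0^{-1}\int(c_0h-Th)(x+e)\,(\rho f_0)(x)\,dx .
\end{equation}
Setting $e=0$ shows that $(c_0-T)h$ is always orthogonal to $\rho f_0$.

On $L^2(\R)$, the operator $T$ is Hilbert--Schmidt and has a strictly positive kernel.
If $Th=c_0h$, then $T|h|\ge c_0|h|$, and integrating against $\rho f_0$ forces
equality. So $h$ has one sign, and is either zero or nowhere zero. The null space of
$c_0-T$ thus has dimension at most one. By the Fredholm alternative, the range of
$c_0-T$ is exactly $(\rho f_0)^\perp$.

Let $l(x)=x-\alpha_0$. Then $Tl\in L^2$ and $\int\rho f_0\,Tl=c_0\int\rho f_0\,l=0$. So
there is $k\in L^2$ with $(c_0-T)k=Tl$. The function $h=(l+k)/c_0$ satisfies
$(c_0-T)h=l$, and for this $h$ the right side of \eqref{eq:T} equals $e$. Finally,
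$h=(l+Th)/c_0$ belongs to $\mathcal V$, because $\rho h\in L^2$ and $v\ge\kappa$.

\emph{Assumption \ref{a:ID}(ii).} Suppose the corrected moments have mean zero at
$(\theta,\gamma)$. The function $\ell$ in \eqref{eq:ell} is Hermitian, and
$|\ell(t)|\le Ce^{\sigma_q^2t^2/2}$. Note that $\sigma_q^2<1/(1+\theta_3)$ on
$\Theta$. So $\ell\phi_{f_z}$ is the Fourier transform of a nonzero, real, bounded and
continuous function $H_z\in L^2$.

The function $\rho_\theta(x)e^{\ii tx}$ is a mixture of the functions $e^{\ii rx}$,
with a Gaussian weight that is integrable against $1/\phi_q(r)$. By Fubini's and
Plancherel's theorems, its corrected version has mean $\phi_{\rho_\theta H_z}(t)$ given
$Z_i=z$. The moment conditions therefore give
\begin{equation}\label{eq:glob}
\phi_{\rho_\theta H_z}=\ell\,\phi_{\rho f_z},\qquad z=0,1 .
\end{equation}
By \eqref{eq:fact}, it follows that $n_0*(\rho_\theta H_0)=c_0H_0$. Equivalently, the
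function $e^{-(\mu_0-\alpha_0)x/v}\rho_\theta^{1/2}(x)H_0(x)\in L^2$ is an
eigenfunction of the kernel
\[
\rho_\theta^{1/2}(x)\,e^{-(x-y)^2/(2v)}\,\rho_\theta^{1/2}(y).
\]
After a translation, this kernel is $C\exp\{-k_1(x^2+y^2)+k_2xy\}$ with
$0<k_2<2k_1$. By Mehler's formula, rescaled Hermite functions form a complete system
of eigenfunctions, with distinct eigenvalues. Hence $H_0$ is a polynomial times the
exponential of a quadratic.

By definition, $H_1(x)=H_0(x-d)$. By \eqref{eq:fact} and \eqref{eq:glob},
$(\rho_\theta H_1)(x)$ is proportional to $(\rho_\theta H_0)(x-d/\lambda)$. The finite
set of complex zeros of $H_0$ is thus invariant under translation by
$d-d/\lambda\ne0$, so it is empty. Hence $H_0$ is a multiple of a normal density.
Since $\ell(0)=1$ and $\ell^{(1)}(0)=0$, we get $\ell(t)=e^{-\epsilon t^2/2}$ for some
real $\epsilon$. Then \eqref{eq:glob} requires $\epsilon>-1/\lambda$ and reads
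\[
\rho_\theta\,N(\mu_z,1+\epsilon)=c_zN(\alpha_z,1/\lambda+\epsilon).
\]
Taking logarithms and comparing the coefficients of $x$,
\[
\theta_2=\frac{\mu_z+\theta_{02}}{1+\lambda\epsilon}-\frac{\mu_z}{1+\epsilon},
\qquad z=0,1 .
\]
Since $\mu_0\ne\mu_1$ and $\lambda\ne1$, this forces $\epsilon=0$. So $\ell\equiv1$,
which gives $\gamma=\gamma_\tau$ and $\rho_\theta=\rho$.\qed

\section{Proof of Theorem \ref{th:lower}}

\emph{Case $K<\infty$.} Take bounded variables $\xi_1$ and $\xi_2$ with mean zero and
variance one, whose moments agree up to order $K$ and differ at order $K+1$. For
example, perturb a uniform density by a small multiple of the Legendre polynomial of
degree $K+1$. Let $X_0\sim N(0,1)$, and let $S$ be distributed as $X_0+\tau_n\xi_1$,
with all four variables independent.

Under $\mathbb P_{1n}$, set $X^*=X_0+\tau_n\xi_1$ and $\varepsilon=\tau_n\xi_2$. Under
$\mathbb P_{2n}$, set $X^*=X_0+\tau_n\xi_2$ and $\varepsilon=\tau_n\xi_1$. Let
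\[
g=(x^2-s^2,\ \dots,\ x^K-s^K,\ x^{K+1}-\theta)'.
\]
Both models satisfy \eqref{eq:model} with $\theta_0=\E(X^*)^{K+1}$, and they satisfy
Assumption~\ref{a:SM} with $M=K+1$. The matrix $(m_2,\dots,m_K,G)$ is triangular, with
bounded entries and diagonal $(2!,\dots,K!,-1)$. So Assumption~\ref{a:ID}(i) holds and
$\|B\|$ is bounded. The law of $(X,S)$ is the same in the two models, while the values
of $\theta_0$ differ by $\tau_n^{K+1}|\E\xi_1^{K+1}-\E\xi_2^{K+1}|$. This proves the
claim.

\emph{Case $K=\infty$.} Put $h=\sqrt2\,\tau_n$, $\beta=\pi/h$ and
$\delta=n^{-1/2}h^{-2}$. The bound $\tau_n\ge12/\log n$ gives $e^{2\beta}\le n^{2/5}$,
so $\delta e^{2\beta}\to0$. In both models, $\varepsilon$ equals $-h,0,h$ with
probabilities $1/4,1/2,1/4$, the variable $S$ is Bernoulli$(1/2)$, and $X^*=0$ when
$S=0$. Given $S=1$, the density of $X^*$ is the standard normal density $f_1$ under
$\mathbb P_{1n}$, and is $f_2(x)=f_1(x)(1+\delta\sin\beta x)$ under
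$\mathbb P_{2n}$. Let
\[
g=\big(s(\operatorname{sgn}x-\theta),\ (1-s)\varphi(x)\big),\qquad
\varphi(x)=\Big(t\mapsto e^{-2|t|}\int_0^xe^{\ii ty}dy\Big)\in L^2(\R;\mathbb C).
\]
In model $j$, we have $G=(-1/2,0)$ and
$m(e)=\big(\int_0^ef_j(-y)\,dy,\ \varphi(e)/2\big)$. By Fourier inversion, the first
coordinate of $m(e)$ equals $a_j'\varphi(e)/2$, where
$a_j(t)=\pi^{-1}e^{2|t|}\overline{\phi_{f_j}(t)}$. Since
$|\phi_{f_j}(t)|\le e^{-t^2/2}+\delta e^{-(|t|-\beta)^2/2}$, we get
$\|a_j\|\le C(1+\delta e^{2\beta})\le C$.

The function $\varphi$ is holomorphic on $|\operatorname{Im}z|<2$, and
$\|\varphi(z)\|\le C|z|$ on $|\operatorname{Im}z|\le1$. So Assumption~\ref{a:SM}(ii)
holds with $R=1$, $M=2$ and a fixed $C$. The vector $(1,-a_j)$ is bounded, is
orthogonal to $\NN_\infty$, and has inner product $-1/2$ with $G$. So
Assumption~\ref{a:ID}(i) holds, and $\|B\|=1/\|PG\|$ is bounded.

Because $\beta h=\pi$, the two densities of $X$ given $S=1$ differ by
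\[
\tfrac14\,\delta\sin(\beta x)\{2f_1(x)-f_1(x-h)-f_1(x+h)\}.
\]
For $h\le1$, this is at most $\delta h^2\sup_{|y-x|\le1}|f_1^{(2)}(y)|$ in absolute
value. The density under $\mathbb P_{1n}$ is at least $f_1/2$. The
$\chi^2$-divergence for one observation is therefore at most $C\delta^2h^4=C/n$, and
for the whole sample it is at most $e^C-1$. When this divergence is bounded, the larger
of the two error probabilities of any test is bounded away from zero (Tsybakov, 2009,
Theorem 2.2).

Finally, integration by parts and the Riemann--Lebesgue lemma show that the two values
of $\theta_0$ differ by
\[
2\delta\int_0^\infty\sin(\beta x)f_1(x)\,dx
=\frac{2\delta}{\beta}\{f_1(0)+o(1)\}\asymp\frac{n^{-1/2}}{\tau_n}.
\]
Applying the testing bound to the test that selects the value nearer to
$\tilde\theta$ completes the proof.\qed

\end{document}
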